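# A short proof of the error bounds for robust tensor decomposition with orientation invariant tubal nuclear norms

Claude

*Autonomous unpublished manuscript*

Robust tensor decomposition (RTD) estimates a low-rank tensor from data containing sparse outliers and dense noise. Wang, Zhao, Jin, Li and Zhou bounded the error of two convex RTD estimators, built on an overlapped and a latent tubal nuclear norm. We give a short, self-contained proof of their deterministic and Gaussian bounds. The sparse estimate is a soft thresholding of the residual, so its error can be bounded entry by entry before the low-rank error is known. One comparison of objective values and one nuclear norm inequality then handle both estimators. No cone condition, restricted strong convexity or formula for a dual norm is needed. The constants are explicit, and the deterministic bounds hold under weaker conditions on the regularization parameters.

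**tensor recovery, tubal nuclear norm, estimation error, soft thresholding**

## 1 Introduction

Multi-way data such as images and videos are often close to low-rank after a Fourier transform along one mode. The tubal nuclear norm (TNN) exploits this structure [1, 2], but it singles out one orientation. Wang et al. [3, 4] combined the TNNs of all orientations into two orientation invariant norms, OITNN-O and OITNN-L, and used them for RTD. Their main theoretical result is a set of error bounds: Theorems 1 and 2 of ref. [3] for arbitrary noise, and Theorems 3 and 4 for Gaussian noise.

The standard route to such bounds is that of Agarwal, Negahban and Wainwright [5], with tensor counterparts in refs. [6, 7]. It varies the low-rank and sparse unknowns together, splits both errors along model subspaces, and shows that the pair lies in a cone. It then bounds the loss from below and absorbs the interaction of the two errors. Ref. [3] also computes the duals of both OITNNs by Lagrangian duality, as a key ingredient of its analysis.

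For these estimators most of that work can be avoided. This paper makes three contributions.

(1) We eliminate the sparse component by a scalar argument that does not involve the low-rank penalty. The same argument shows that no clean entry is declared an outlier.

(2) We reduce all the deterministic bounds to one estimate of the defect in the triangle inequality for TNN. The two bounds for the latent model come from a single calculation.

(3) We prove the Gaussian bounds for the tuning parameters of ref. [3], with an explicit failure probability. Beyond textbook facts, the proofs quote only the tail bound for the norm of a real Gaussian matrix.

Sect. 2 introduces the norms and proves the defect estimate. Sect. 3 describes the models and eliminates the sparse component. Sect. 4 states the bounds and discusses earlier work, and Sect. 5 concludes. The theorems are proved in the Appendix.

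## 2 Notations and preliminaries

**Notations** Tensors lie in $\mathbb R^{d_1\times\cdots\times d_K}$ with $K\ge3$, and $k,l$ range over $\{1,\dots,K\}$. Put

$$d_{K+1}=d_1,\quad D=\prod_k d_k,\quad d_{\backslash k}=\frac{D}{d_kd_{k+1}},\quad \tilde d_k=\sqrt{d_{k+1}}\big(\sqrt{d_k}+\sqrt{d_{\backslash k}}\big).$$

The inner product and the norms $\|\cdot\|_{\rm F}$, $\|\cdot\|_{l_1}$, $\|\cdot\|_{l_\infty}$ are entrywise. For matrices, $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|$ is the spectral norm.

### 2.1 Orientation invariant TNNs

Fix $k$ and let $n=d_{k+1}$. The 3d-unfolding $\mathcal T_{[k]}$ is the $d_k\times d_{\backslash k}\times n$ array that has mode $k$ of $\mathcal T$ first, mode $k+1$ last, and the other modes merged. If $\mathbf T_0,\dots,\mathbf T_{n-1}$ are its frontal slices, its Fourier slices are $\sum_t e^{-2\pi{\rm i}ft/n}\mathbf T_t$ for $0\le f<n$. Let $\Phi_k(\mathcal T)$ be the block diagonal matrix of the Fourier slices. The TNN and the tensor spectral norm of $\mathcal T_{[k]}$ are

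$$N_k(\mathcal T)=n^{-1}\|\Phi_k(\mathcal T)\|_*,\qquad M_k(\mathcal T)=\|\Phi_k(\mathcal T)\|.$$

Its tubal rank $r_k(\mathcal T)$ is the largest rank of a Fourier slice. By Parseval's identity, $n^{-1/2}\Phi_k$ preserves inner products. Hölder's inequality for matrices therefore gives

$$|\langle\mathcal X,\mathcal T\rangle|\le M_k(\mathcal X)N_k(\mathcal T).\tag{1}$$

Let $(w_k)$ and $(v_k)$ be positive weights, each summing to one. The norms OITNN-O and OITNN-L [3] are

$$\|\mathcal T\|_{\star\rm o}=\sum_k w_kN_k(\mathcal T),\qquad \|\mathcal T\|_{\star\iota}=\min_{\sum_k\mathcal T_k=\mathcal T}\ \sum_k v_kN_k(\mathcal T_k).\tag{2}$$

Their duals are written $\|\cdot\|^*_{\star\rm o}$ and $\|\cdot\|^*_{\star\iota}$. We use only the definition of a dual norm.

### 2.2 The defect in the triangle inequality

The following lemma rests on the matrix splitting of Recht, Fazel and Parrilo [8].

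**Lemma 1.** For all tensors $\mathcal A,\mathcal H$ and every $k$,

$$N_k(\mathcal H)+N_k(\mathcal A)-N_k(\mathcal A+\mathcal H)\le\sqrt{8r_k(\mathcal A)}\,\|\mathcal H\|_{\rm F}.$$

*Proof.* Put $\mathbf A=\Phi_k(\mathcal A)$ and $\mathbf H=\Phi_k(\mathcal H)$. Let $\mathbf P,\mathbf Q$ be the orthogonal projections onto the ranges of $\mathbf A$ and its adjoint. Split $\mathbf H$ into the orthogonal parts

$$\mathbf H_0=(\mathbf I-\mathbf P)\mathbf H(\mathbf I-\mathbf Q),\qquad \mathbf H_1=\mathbf P\mathbf H+(\mathbf I-\mathbf P)\mathbf H\mathbf Q.$$

The matrices $\mathbf A$ and $\mathbf H_0$ have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add. Hence

$$\|\mathbf A\|_*+\|\mathbf H\|_*\le\|\mathbf A+\mathbf H_0\|_*+\|\mathbf H_1\|_*\le\|\mathbf A+\mathbf H\|_*+2\|\mathbf H_1\|_*.$$

The matrix $\mathbf H_1$ has rank at most $2nr_k(\mathcal A)$ and Frobenius norm at most $\sqrt n\|\mathcal H\|_{\rm F}$. Thus $\|\mathbf H_1\|_*\le n\sqrt{2r_k(\mathcal A)}\|\mathcal H\|_{\rm F}$. Divide by $n$. ■

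## 3 Robust tensor decomposition via OITNNs

The setting in Sects. 3.1 and 3.2 is that of ref. [3].

### 3.1 Observation model and incoherence conditions

The data are

$$\mathcal Y=\mathcal L^*+\mathcal S^*+\mathcal E,$$

where $\|\mathcal L^*\|_{l_\infty}\le\alpha$, the tensor $\mathcal S^*$ has $s$ nonzero entries, and $\mathcal E$ is noise. For the latent model, $\mathcal L^*=\sum_k\mathcal L^{(k)*}$ is a decomposition that attains the minimum in eq. (2) and satisfies

$$M_k(\mathcal L^{(l)*})\le\beta\tilde d_k\qquad(l\ne k).\tag{3}$$

### 3.2 The RTD models

**Model I (RTD-OITNN-O)** minimizes

$$\tfrac12\|\mathcal Y-\mathcal L-\mathcal S\|_{\rm F}^2+\lambda\|\mathcal L\|_{\star\rm o}+\mu\|\mathcal S\|_{l_1}$$

over $(\mathcal L,\mathcal S)$, subject to $\|\mathcal L\|_{l_\infty}\le\alpha$.

**Model II (RTD-OITNN-L)** minimizes

$$\tfrac12\|\mathcal Y-\mathcal L-\mathcal S\|_{\rm F}^2+\lambda\sum_kv_kN_k(\mathcal L^{(k)})+\mu\|\mathcal S\|_{l_1},\qquad\mathcal L=\sum_k\mathcal L^{(k)},$$

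over $(\{\mathcal L^{(k)}\},\mathcal S)$, subject to $\|\mathcal L\|_{l_\infty}\le\alpha$ and $M_k(\mathcal L^{(l)})\le\beta\tilde d_k$ for $l\ne k$.

Hats denote any solution of the model under discussion. Write $\Delta=\hat{\mathcal L}-\mathcal L^*$ and $\Gamma=\hat{\mathcal S}-\mathcal S^*$. The total error and, for Model II, the componentwise error are

$$\mathfrak E=\|\Delta\|_{\rm F}^2+\|\Gamma\|_{\rm F}^2,\qquad \mathfrak E_{\rm com}=\sum_k\|\hat{\mathcal L}^{(k)}-\mathcal L^{(k)*}\|_{\rm F}^2+\|\Gamma\|_{\rm F}^2.$$

### 3.3 Eliminating the sparse component

Let $\hat p$ and $p^*$ be the values of the penalty multiplying $\lambda$, at the solution and at the truth respectively.

**Lemma 2.** In either model, suppose that $\mu\ge\|\mathcal E\|_{l_\infty}+2\alpha$. Then $\Gamma$ vanishes off the support of $\mathcal S^*$, its entries are at most $2\mu$ in absolute value, and

$$\tfrac14\mathfrak E\le5\mu^2s+\langle\mathcal E,\Delta\rangle+\lambda(p^*-\hat p).\tag{4}$$

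*Proof.* With $\hat{\mathcal L}$ fixed, the minimization over $\mathcal S$ separates into scalar problems. So $\hat{\mathcal S}$ is obtained by applying $y\mapsto{\rm sgn}(y)\max(|y|-\mu,0)$ to each entry of

$$\mathcal Y-\hat{\mathcal L}=\mathcal S^*+(\mathcal E-\Delta).$$

This map vanishes on $[-\mu,\mu]$ and moves every number by at most $\mu$. Since $\|\mathcal E-\Delta\|_{l_\infty}\le\|\mathcal E\|_{l_\infty}+2\alpha\le\mu$, the first two claims follow. In particular, $\|\Gamma\|_{\rm F}^2\le4\mu^2s$.

Now keep $\hat{\mathcal S}$ and replace the low-rank variables by their true values, which are feasible. By optimality,

$$\tfrac12\|\mathcal E-\Gamma-\Delta\|_{\rm F}^2+\lambda\hat p\le\tfrac12\|\mathcal E-\Gamma\|_{\rm F}^2+\lambda p^*.$$

Expanding and using $-\langle\Gamma,\Delta\rangle\le\|\Gamma\|_{\rm F}^2+\frac14\|\Delta\|_{\rm F}^2$, we get

$$\tfrac14\|\Delta\|_{\rm F}^2\le\|\Gamma\|_{\rm F}^2+\langle\mathcal E,\Delta\rangle+\lambda(p^*-\hat p).$$

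Add $\frac14\|\Gamma\|_{\rm F}^2$ to both sides and use $\frac54\|\Gamma\|_{\rm F}^2\le5\mu^2s$. ■

## 4 Statistical performance

The theorems are numbered as in ref. [3]. We abbreviate

$$\underline r_k=r_k(\mathcal L^*),\qquad \overline r_k=r_k(\mathcal L^{(k)*}),\qquad m=\max_k\tilde d_k/v_k.$$

### 4.1 Deterministic bounds

**Theorem 1.** If $\lambda\ge\|\mathcal E\|^*_{\star\rm o}$ and $\mu\ge\|\mathcal E\|_{l_\infty}+2\alpha$, then every solution of Model I satisfies

$$\mathfrak E\le128\lambda^2\Big(\sum_kw_k\sqrt{\underline r_k}\Big)^2+40\mu^2s.$$

**Theorem 2.** Let $\kappa\ge1$. If $\lambda\ge\|\mathcal E\|^*_{\star\iota}+(K-1)\beta m/(2\kappa)$ and $\mu\ge\|\mathcal E\|_{l_\infty}+2\alpha$, then every solution of Model II satisfies

$$\begin{aligned}\mathfrak E_{\rm com}&\le128\kappa^2\lambda^2\sum_kv_k^2\overline r_k+40\kappa\mu^2s,\\ \mathfrak E&\le128\kappa^2\lambda^2\min_kv_k^2\underline r_k+40\kappa\mu^2s.\end{aligned}$$

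Ref. [3] assumes $\mu\ge2(\|\mathcal E\|_{l_\infty}+2\alpha)$, together with $\lambda\ge2\|\mathcal E\|^*_{\star\rm o}$ for Model I and $\lambda\ge2\|\mathcal E\|^*_{\star\iota}+2(K-1)\beta m$ for Model II. These conditions imply ours with $\kappa=1$. Its two deterministic theorems therefore follow with the absolute constants 128 and 40.

### 4.2 Non-asymptotic bounds

Suppose now that $\mathcal E$ has independent $N(0,\sigma^2)$ entries, and put

$$\delta=2D^{-31}+2\sum_kd_{k+1}\exp\Big(-\tfrac1{12}\big(\sqrt{d_k}+\sqrt{d_{\backslash k}}\big)^2\Big).$$

For fixed $K$, this tends to zero when $D\to\infty$ and $\log d_{k+1}=o(d_k+d_{\backslash k})$ for all $k$. For the $40\times40\times40$ tensors simulated in ref. [3], it is below $4\times10^{-4}$.

**Theorem 3.** Let $\lambda=2\sigma K^{-2}\sum_k\tilde d_k/w_k$ and $\mu=8\sigma\sqrt{\log D}+16\alpha$. With probability at least $1-\delta$, every solution of Model I satisfies

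$$\mathfrak E\le\frac{512\sigma^2}{K^4}\Big(\sum_k\frac{\tilde d_k}{w_k}\Big)^2\Big(\sum_kw_k\sqrt{\underline r_k}\Big)^2+12800(\sigma^2\log D+\alpha^2)s.$$

**Theorem 4.** Let $\lambda=c\sigma m$ with any $c>2$, and let $\mu=8\sigma\sqrt{\log D}+16K\alpha$. With probability at least $1-\delta$, every solution of Model II satisfies

$$\begin{aligned}\mathfrak E_{\rm com}&\le c_5\sigma^2m^2\sum_kv_k^2\overline r_k+c_6(\sigma^2\log D+\alpha^2)s,\\ \mathfrak E&\le c_5\sigma^2m^2\min_kv_k^2\underline r_k+c_6(\sigma^2\log D+\alpha^2)s,\end{aligned}$$

where

$$\kappa=\max\Big\{1,\frac{(K-1)\beta}{2(c-2)\sigma}\Big\},\qquad c_5=128c^2\kappa^2,\qquad c_6=2560\kappa(1+4K^2).$$

Ref. [3] leaves both the constants and the probability unspecified. The next two remarks show that the dependence on $\beta/\sigma$ and on the shape cannot be dropped from Theorem 4. They are not used in the proofs.

**Remark 1.** Take a cubical tensor, equal weights, $\alpha=1$, $\mathcal S^*=0$, and $\mathcal L^*=\mathcal J$, the all-ones tensor. The numbers $M_k(\mathcal J)$ and $N_k(\mathcal J)$ do not depend on $k$, and their product is $D$. By eq. (1), every decomposition $\mathcal J=\sum_k\mathcal A_k$ has $\sum_kN_k(\mathcal A_k)\ge N_1(\mathcal J)$. So $(\mathcal J,0,\dots,0)$ and $(0,\mathcal J,0,\dots,0)$ are both optimal, and both satisfy eq. (3) for a large fixed $\beta$. They produce the same data and are at squared distance $2D$, so any estimate has $\mathfrak E_{\rm com}\ge D/2$ for one of them. Letting $\sigma\to0$ shows that $c_5$ cannot be uniform in $\beta/\sigma$.

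**Remark 2.** Take size $2\times2\times n$, equal weights, fixed $\alpha,\beta,\sigma,c>0$, and $\mathcal L^*=\mathcal S^*=0$. The first bound in Theorem 4 then says that the solution is zero. Since $M_2$ is the dual norm of $N_2$ [2], perturbing the second component shows that this requires $M_2(\mathcal E)\le\lambda v_2=O(\sqrt n)$. But the real parts of the Fourier coefficients of one tube, at frequencies $0<f<n/2$, are independent $N(0,n\sigma^2/2)$ variables. The requirement thus fails with probability tending to one as $n\to\infty$.

### 4.3 Connections and differences with existing works

The individual tools have precedents, listed below. The simplification comes from bounding the sparse error first and then varying only the low-rank variables.

- **Noisy matrix decomposition.** The closest precedent is ref. [5]. Besides the joint convex program, it studies a two-step estimator that soft-thresholds the data and then denoises the remainder. Lemma 2 shows that the joint minimizer itself can be analyzed in two steps, whatever the low-rank penalty. The general theory of ref. [5] also covers other observation operators, which our argument does not.

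- **Thresholding algorithms.** Netrapalli et al. [9] use entrywise control of the low-rank error to keep hard-thresholded iterates inside the true support. Here that control is supplied by the constraint $\|\mathcal L\|_{l_\infty}\le\alpha$.

- **Nuclear norm inequalities.** Lemma 1 is a form of the splitting argument of ref. [8]; Oymak et al. [10] give a related approach through singular values. The form used here can be summed over orientations and is applied once in each deterministic proof.

- **Overlapped and latent norms.** Tomioka and Suzuki [7] control inner products of latent components by spectral constraints, and obtain a minimum rank from a decomposition with one nonzero component. We use both ideas. Such a decomposition may violate eq. (3), so we use only its penalty value and never its feasibility. The averaging in the proof of Theorem 3 parallels the dual norm estimate of ref. [11].

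- **The original analysis.** The proofs of ref. [3] are in a supplement that we have not consulted. Our comparison rests on its main text and on the published arguments above. None of its lemmas is used.

## 5 Conclusions

The error bounds for both OITNN models follow from scalar soft thresholding and a bound on the defect in the triangle inequality. The proof also gives $\|\hat{\mathcal S}-\mathcal S^*\|_{\rm F}^2\le4\mu^2s$, independently of the ranks and without further assumptions. It relies on every entry being observed directly, so general linear measurements would need another argument.

## Appendix: Proofs of the theorems

For $x\ge0$, the inequality $a\sqrt x\le(a^2+x)/2$ shows that

$$x\le a\sqrt x+b\quad\Longrightarrow\quad x\le a^2+2b.\tag{5}$$

### A.1 Proof of Theorem 1

We have $\langle\mathcal E,\Delta\rangle\le\lambda\sum_kw_kN_k(\Delta)$. By eq. (4) and Lemma 1,

$$\begin{aligned}\tfrac14\mathfrak E&\le5\mu^2s+\lambda\sum_kw_k\big[N_k(\Delta)+N_k(\mathcal L^*)-N_k(\mathcal L^*+\Delta)\big]\\&\le5\mu^2s+\lambda\Big(\sum_kw_k\sqrt{8\underline r_k}\Big)\sqrt{\mathfrak E}.\end{aligned}$$

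Apply eq. (5). ■

### A.2 Proof of Theorem 2

Let $\mathcal L^*=\sum_k\mathcal A_k$ be either of the following decompositions:

(a) $\mathcal A_k=\mathcal L^{(k)*}$ for all $k$;

(b) $\mathcal A_j=\mathcal L^*$ for one index $j$, and $\mathcal A_k=0$ for $k\ne j$.

In both cases $p^*\le\sum_kv_kN_k(\mathcal A_k)$, because $p^*$ is the minimum in eq. (2). Put $\mathcal H_k=\hat{\mathcal L}^{(k)}-\mathcal A_k$ and $h_k=v_kN_k(\mathcal H_k)$, so that $\Delta=\sum_k\mathcal H_k$. We claim that

$$|\langle\mathcal H_k,\mathcal H_l\rangle|\le\beta m(h_k+h_l)\qquad(k\ne l).\tag{6}$$

In case (a), $M_k(\mathcal H_l)\le2\beta\tilde d_k\le2\beta mv_k$, so eq. (1) bounds the left side by $2\beta mh_k$. Exchange $k$ and $l$ and average. In case (b), we may assume by symmetry that $l\ne j$. Then $\mathcal H_l=\hat{\mathcal L}^{(l)}$, and eq. (1) gives the bound $\beta mh_k$. This proves eq. (6).

Set $x=\mathfrak E+2(K-1)\beta m\sum_kh_k$. Expanding $\|\Delta\|_{\rm F}^2$ and using eq. (6) gives

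$$\sum_k\|\mathcal H_k\|_{\rm F}^2+\|\Gamma\|_{\rm F}^2\le x.\tag{7}$$

By eq. (2), $\langle\mathcal E,\Delta\rangle\le\|\mathcal E\|^*_{\star\iota}\sum_kh_k$. Since $\kappa\ge1$, eq. (4) yields

$$\begin{aligned}\frac{x}{4\kappa}&\le5\mu^2s+\Big(\|\mathcal E\|^*_{\star\iota}+\frac{(K-1)\beta m}{2\kappa}\Big)\sum_kh_k+\lambda(p^*-\hat p)\\&\le5\mu^2s+\lambda\sum_kv_k\big[N_k(\mathcal H_k)+N_k(\mathcal A_k)-N_k(\mathcal A_k+\mathcal H_k)\big]\\&\le5\mu^2s+\lambda\Big(8\sum_kv_k^2r_k(\mathcal A_k)\Big)^{1/2}\sqrt x.\end{aligned}$$

The last step uses Lemma 1, the Cauchy–Schwarz inequality and eq. (7). By eq. (5),

$$x\le128\kappa^2\lambda^2\sum_kv_k^2r_k(\mathcal A_k)+40\kappa\mu^2s.$$

In case (a), eq. (7) reads $\mathfrak E_{\rm com}\le x$, which gives the first bound. In case (b), use $\mathfrak E\le x$ and minimize over $j$ to get the second. ■

### A.3 Proofs of Theorems 3 and 4

A $p\times q$ matrix $\mathbf G$ with independent standard Gaussian entries satisfies

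$$\Pr\big(\|\mathbf G\|>\sqrt p+\sqrt q+t\big)\le e^{-t^2/2}\qquad(t\ge0);\tag{8}$$

see Theorem II.13 of ref. [12]. We first show that, with probability at least $1-\delta$,

$$\|\mathcal E\|_{l_\infty}\le8\sigma\sqrt{\log D}\quad\text{and}\quad M_k(\mathcal E)\le2\sigma\tilde d_k\ \text{ for all }k.\tag{9}$$

Each of the $D$ entries violates the first inequality with probability at most $2D^{-32}$. For the second, put $n=d_{k+1}$ and $u=\sqrt{d_k}+\sqrt{d_{\backslash k}}$. Since $\cos^2+\sin^2=1$, each Fourier slice of $\mathcal E_{[k]}$ has the form $\sigma(a\mathbf G+{\rm i}b\mathbf G')$, where $a,b\ge0$, $a^2+b^2=n$, and $\mathbf G,\mathbf G'$ are standard Gaussian matrices. Their independence is not needed. By eq. (8) and $(\sqrt2-1)^2>1/6$, both have norm at most $\sqrt2u$ except with probability at most $2e^{-u^2/12}$. The slice then has norm at most

$$\sigma(a+b)\sqrt2u\le2\sigma\sqrt n\,u=2\sigma\tilde d_k.$$

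A union bound proves eq. (9). On this event, both choices of $\mu$ are at least $\|\mathcal E\|_{l_\infty}+2\alpha$, and eq. (1) gives

$$|\langle\mathcal E,\mathcal X\rangle|\le2\sigma\tilde d_kN_k(\mathcal X)\qquad\text{for all }k\text{ and }\mathcal X.\tag{10}$$

*Theorem 3.* Multiply eq. (10) by $w_k/\tilde d_k$ and sum over $k$. With the Cauchy–Schwarz inequality, this gives

$$\|\mathcal E\|^*_{\star\rm o}\le\frac{2\sigma}{\sum_kw_k/\tilde d_k}\le\frac{2\sigma}{K^2}\sum_k\frac{\tilde d_k}{w_k}=\lambda.$$

Apply Theorem 1 and use $\mu^2\le320(\sigma^2\log D+\alpha^2)$. ■

*Theorem 4.* For any decomposition $\mathcal X=\sum_k\mathcal X_k$, eq. (10) gives $\langle\mathcal E,\mathcal X\rangle\le2\sigma m\sum_kv_kN_k(\mathcal X_k)$. Hence $\|\mathcal E\|^*_{\star\iota}\le2\sigma m$. The stated $\kappa$ satisfies $(K-1)\beta/(2\kappa)\le(c-2)\sigma$, so Theorem 2 applies with $\lambda=c\sigma m$. Finally, use $\mu^2\le64(1+4K^2)(\sigma^2\log D+\alpha^2)$. ■
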